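# Approximating the Optimal Class Combination: Search Guarantees and Conditional Lower Bounds for Information-theoretic Classification Accuracy with the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The information-theoretic classification accuracy (ITCA) scores each way of combining $K_0$ ambiguous outcome labels. It is usually maximized by local search, and it has been unclear how close any efficient search can come to the optimum. We study this question for the population-level ITCA of the Bayes classifier. For ordinal labels and any fixed $\gamma\in(0,1)$, we give a search that evaluates $O(\log\log K_0)$ combinations and has approximation ratio $(1+\gamma)\log\log K_0+O(1)$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time search has ratio $(1-\gamma)\log\log K_0$, even when it is given the whole joint distribution. Under the same assumption, the order $\log\log K_0$ remains optimal when all labels are equally frequent. For nominal labels, the better of two fixed combinations has ratio $O(\log K_0)$, and the same assumption rules out ratio $(\log K_0)^{1-\gamma}$. Under the exponential time hypothesis, we also determine the leading-order trade-off between running time and ratio for ordinal labels.

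**Keywords:** multi-class classification, class label combination, ordinal outcomes, approximation algorithms, hardness of approximation

## 1 Introduction

Disease grades, survival intervals and cell types are often recorded more finely than the available features can predict them. Merging labels makes predictions more reliable but less informative. Zhang et al. (2022) proposed ITCA to weigh these two effects: a correct prediction of a class with proportion $p$ earns $\log(1/p)$, and a wrong prediction earns nothing.

Using the criterion requires a search over exponentially many combinations. Zhang et al. use greedy search and breadth-first search (BFS). They show that BFS is optimal for an oracle classifier that never confuses differently distributed classes. They also describe the general problem as NP-hard because it has the form of a multiway partition problem, but they give no reduction and no approximation guarantee. This leaves open how much a better search could achieve when classes overlap.

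We address this question for the Bayes classifier, which predicts the most probable combined class. For ordinal labels, the best ratio attainable in polynomial time is $(1+o(1))\log\log K_0$, provided that NP is not contained in quasi-polynomial time (QP). For nominal labels, under the same assumption, it is $(\log K_0)^{1-o(1)}$. In both cases the guarantee comes from a short list of candidates that depends only on the label proportions. The lower bounds allow the search to inspect the whole joint distribution. Table 1 summarizes the results.

**Table 1:** Approximation ratios with the Bayes classifier. Logarithms are natural and $\gamma\in(0,1)$ is fixed.

| Label type | Ratio attained | Combinations evaluated | Not attainable in polynomial time unless NP ⊆ QP |
|---|---|---|---|
| Ordinal | $(1+\gamma)\log\log K_0+O(1)$ | $O(\log\log K_0)$ | $(1-\gamma)\log\log K_0$ |
| Ordinal, equal proportions | as above | as above | $\frac1{20}\log\log K_0$ |
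| Nominal | $6\log K_0+13$ | 2 | $(\log K_0)^{1-\gamma}$ |

Three lines of research are related to this work. The first merges categories according to predictive performance, as in tagset reduction (Brants, 1995) and cluster merging (Turfah and Wen, 2024).

The second concerns the complexity of information-theoretic clustering. Minimizing entropy impurity is APX-hard (Cicalese and Laber, 2018), and the information bottleneck is NP-hard (Bruno and Vaccaro, 2026).

The third, and technically the closest, is pricing and assortment optimization. Offering all products above a well-chosen price has ratio $1+\log r$, where $r$ is the largest price divided by the smallest (Berbeglia and Joret, 2020). Ratio $\log^{1-\gamma}r$ is NP-hard to attain (Aouad et al., 2018; see also Briest and Krysta, 2007). We treat $\log(1/p)$ as a price and borrow two ideas from this literature: integration over price thresholds, and geometrically spaced price levels of equal revenue.

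Our problem differs from all three. The first two lines optimize other objectives. In the third, products and prices are given, whereas a class combination creates its own classes, and their sizes set their weights. A lower bound must therefore control every way of cutting and joining the intended classes. To our knowledge, no approximation guarantee or hardness reduction for ITCA has been published.

Section 2 formulates the problem and presents the search strategies. Section 3 states the lower bounds, and Section 4 concludes. Appendix A proves the guarantees. Appendices B and C contain the ordinal and nominal constructions.

## 2 Method

### 2.1 Problem formulation

The input is a rational probability table $P(x,y)$. The feature value $x$ ranges over a finite set, and the label $y$ ranges over $[K_0]=\{1,\dots,K_0\}$ with $K_0\ge3$. Every label has a positive proportion $p_y=\sum_xP(x,y)$. For $A\subseteq[K_0]$, write
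$$p(A)=\sum_{y\in A}p_y,\qquad P(x,A)=\sum_{y\in A}P(x,y).$$
We call $P(x,A)$ the *score* of $A$ at $x$.

A class combination $\pi$ is a partition of $[K_0]$ into classes. For nominal labels every partition is allowed. For ordinal labels the classes must be intervals.

At $x$, the Bayes classifier predicts a class $A_\pi(x)\in\pi$ of highest score. Ties go to a class of smallest proportion; the lower bounds hold for every tie rule. The population-level ITCA of Zhang et al. (2022) is then
$$V(\pi)=\sum_xP\big(x,A_\pi(x)\big)\log\frac1{p(A_\pi(x))}.\tag{1}$$
Let OPT be the maximum of $V$ over the allowed combinations. A search has *ratio* $r$ if it always returns an allowed $\pi$ with $V(\pi)\ge\mathrm{OPT}/r$. Searches are deterministic, and polynomial time refers to the size of the table.

The *contribution* of a class $A$ is the part of (1) with $A_\pi(x)=A$. It is at most $p(A)\log(1/p(A))$. The entropy bound on $m+1$ points gives
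$$\sum_{i=1}^mq_i\log\frac1{q_i}\le\log(m+1)\qquad\text{if } q_i\ge0,\ \ \sum_iq_i\le1.\tag{2}$$
Hence any $m$ classes together contribute at most $\log(m+1)$.

### 2.2 Search strategies

Let $y_0$ be a median label, so that the labels on each side of it have total proportion at most $1/2$. For nominal labels, use any order. Put $\varepsilon=1-p_{y_0}$ and define, omitting empty classes,
$$\pi^\circ=\big\{\{y<y_0\},\{y_0\},\{y>y_0\}\big\},\qquad \pi^\bullet=\big\{\{y_0\},\{y\ne y_0\}\big\}.$$

For ordinal labels we also use shifted grids, a device due to Hochbaum and Maass (1985). Place label $y$ at its midpoint $p_1+\dots+p_{y-1}+p_y/2$. Given an integer $k\ge2$, a scale $\delta>0$ and a shift $s\in\{0,\dots,k-1\}$, cut the real line into the windows
$$\big[(s+kn)\delta,\ (s+kn+k)\delta\big),\qquad n\in\mathbb Z.$$
The combination $\pi_{\delta,s}$ joins two adjacent labels exactly when both have proportion at most $\delta$ and their midpoints lie in the same window.

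**Algorithm 1: Grid search with parameter $k$**

1. Set $h_1=\lceil\log_2(1/\varepsilon)\rceil+k^2$ and $h_{r+1}=h_r+\lfloor h_r/k\rfloor$.
2. List $\pi^\circ$ and all $\pi_{\delta,s}$ with $\delta=2^{-h_r}$, $h_r\le h_1+\log_2K_0$ and $0\le s<k$.
3. Return the listed combination with the largest $V$.

**Theorem 1 (search guarantees).** *Fix $\gamma\in(0,1)$. For the objective (1), the following hold.*

*(a) For ordinal labels, Algorithm 1 with a suitable $k=k(\gamma)$ evaluates $O_\gamma(\log\log K_0)$ combinations and has ratio $(1+\gamma)\log\log K_0+O_\gamma(1)$.*

*(b) For nominal labels, the better of $\pi^\circ$ and $\pi^\bullet$ has ratio $6\log K_0+13$.*

Each evaluation corresponds to fitting one classifier. For comparison, greedy search on ordinal labels may need order $K_0^2$ evaluations.

### 2.3 Some theoretical remarks

Greedy search and BFS have no finite ratio with the Bayes classifier, even for four labels. For $0<\delta\le1/20$, consider
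$$P(1,\cdot)=(2\delta,2\delta,2\delta,5\delta),\qquad P(2,\cdot)=(0,0,0,1-11\delta).$$
Without combination, label 4 is always predicted. Thus $V=f(1-6\delta)\le6\delta$, where $f(p)=p\log(1/p)$. Joining two of the first three labels changes nothing. Joining one of them to label 4 lowers $V$ to $f(1-4\delta)$. Both searches require a strict improvement, so both stop at once. Yet $\{\{1,2,3\},\{4\}\}$ has value at least $6\delta\log(1/(6\delta))$.

The choice of classifier matters. If the prediction is drawn from the posterior distribution, ITCA becomes
$$\sum_{A\in\pi}\log\frac1{p(A)}\sum_x\frac{P(x,A)^2}{P(x,[K_0])}.$$
This is additive over classes, so the usual dynamic program for interval partitions (Fisher, 1958) finds its ordinal optimum. Our ordinal lower bound comes from the competition between classes for the highest score.

## 3 Lower bounds

We write QP for deterministic time $\exp((\log N)^{O(1)})$. Every result in this section concerns the objective (1).

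### 3.1 Grid search is asymptotically optimal for ordinal labels unless NP ⊆ QP

**Theorem 2 (ordinal labels).** *Fix $\gamma\in(0,1)$.*

*(a) Unless NP ⊆ QP, no polynomial-time search has ratio $(1-\gamma)\log\log K_0$ for all large $K_0$.*

*(b) Restrict the input to tables with $p_y=1/K_0$ for all $y$. Unless NP ⊆ QP, no polynomial-time search has ratio $\frac1{20}\log\log K_0$ for all large $K_0$. Unless P = NP, none has a constant ratio.*

The construction contains candidate classes at many resolutions, each resolution worth about the same amount of ITCA. A satisfying assignment of a Boolean formula allows all resolutions to be used together. If the formula is unsatisfiable, coarse classes displace fine ones in the Bayes classifier, and the total is comparable to the value of a single resolution.

Zhang et al. observed that ITCA behaves differently when one class dominates in proportion. Part (b) shows that the computational difficulty needs no dominant label.

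### 3.2 Two candidates are nearly optimal for nominal labels unless NP ⊆ QP

**Theorem 3 (nominal labels).** *Fix $\gamma\in(0,1)$. Unless NP ⊆ QP, no polynomial-time search has ratio $(\log K_0)^{1-\gamma}$ for all large $K_0$. Unless P = NP, none has a constant ratio.*

Under the first assumption, the best attainable ratio is therefore exponentially larger for nominal labels than for ordinal labels.

### 3.3 Subexponential time gives a constant ratio for ordinal labels

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 4 (time versus ratio).** *Fix $\gamma,\eta\in(0,1)$. Consider ordinal searches whose running time is $2^{O(K_0^\eta)}$ times a polynomial in the table size.*

*(a) One such search has ratio $(1+\gamma)\log(1/\eta)+17$.*

*(b) Under ETH, if $\eta$ is small enough in terms of $\gamma$, none has ratio $(1-\gamma)\log(1/\eta)$.*

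## 4 Conclusion

Assuming NP ⊄ QP, we have determined how well the population-level ITCA of the Bayes classifier can be maximized in polynomial time. The answer is sharp in the leading constant for ordinal labels and sharp in the exponent for nominal labels.

These are asymptotic worst-case results, and they are compatible with the good performance of local search on small simulated problems. They do not cover restricted classifiers such as linear discriminant analysis. Three questions remain open: the leading constant for equally frequent ordinal labels, whether ratio $o(\log K_0)$ is attainable for nominal labels, and the best ratio for equally frequent nominal labels.

## Appendix A. Properties of the search strategies

We first compare the predictions made under two combinations.

**Lemma 5.** *Let $\pi,\pi'$ be combinations and let $0<\delta\le1$. Suppose that every class of $\pi'$ with proportion above $\delta$ lies inside a class of $\pi$. If $A_\pi(x)$ lies inside a class $C\in\pi'$ with $p(C)\le\delta$, then the term of $x$ in $V(\pi')$ is at least $P(x,A_\pi(x))\log(1/\delta)$.*

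*Proof.* A class of $\pi'$ with proportion above $\delta$ has score at most $P(x,A_\pi(x))\le P(x,C)$. Hence some class of proportion at most $\delta$ attains the highest score in $\pi'$. By the tie rule, $p(A_{\pi'}(x))\le\delta$. The score of $A_{\pi'}(x)$ is at least $P(x,C)$. ∎

The first hypothesis holds whenever all classes of $\pi'$ with proportion above $\delta$ are singletons.

*Proof of Theorem 1.* Let $W$ be the largest value among the evaluated combinations. Let $\pi$ be optimal, and let $A_0$ be its class containing $y_0$. Define the nonincreasing function
$$\Phi(t)=\sum_{x:\ A_\pi(x)\ne A_0,\ p(A_\pi(x))\le e^{-t}}P\big(x,A_\pi(x)\big).$$
The class $A_0$ contributes at most $1-p(A_0)\le\varepsilon$. The other classes have total proportion at most $\varepsilon$. Therefore
$$\mathrm{OPT}\le\varepsilon+\int_0^\infty\Phi(t)\,dt,\qquad \Phi(t)\le\min\{\varepsilon,K_0e^{-t}\}.\tag{A.1}$$

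Put $t_0=\log(1/\varepsilon)$. We claim that
$$\varepsilon\le6W,\qquad\int_0^{t_0}\Phi\le W,\qquad\int_{t_0+\log K_0}^\infty\Phi\le\varepsilon.\tag{A.2}$$
Every class of $\pi^\circ$ has proportion at most $1-\varepsilon/2$, so each correct prediction earns at least $\varepsilon/2$. The Bayes accuracy on at most three classes is at least $1/3$. This proves the first inequality.

For the second, apply Lemma 5 with $\delta=\varepsilon$. Take $\pi'=\pi^\circ$ for ordinal labels and $\pi'=\pi^\bullet$ for nominal labels. Every class of $\pi$ other than $A_0$ lies in a class of $\pi'$ with proportion at most $\varepsilon$, so $W\ge t_0\Phi(0)$. The third inequality follows from (A.1).

Bounding $\Phi$ by $\varepsilon$ on $[t_0,t_0+\log K_0]$ gives
$$\mathrm{OPT}\le W+\varepsilon(2+\log K_0)\le(6\log K_0+13)W,$$
which proves (b).

For (a), put $t_r=h_r\log2$ and consider a listed scale $\delta=e^{-t_r}$. Each class of $\pi_{\delta,s}$ is either a single label of proportion above $\delta$, or has proportion at most $(k+1)\delta$.

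The midpoints of an interval $A$ with $p(A)\le\delta$ span less than $\delta$, so at most one of the $k$ shifts separates them. For every other shift, $A$ lies in a class of proportion at most $(k+1)\delta$.

Since $\log_2(k+1)\le k\le h_r/k$, we have $\log\frac1{(k+1)\delta}\ge(1-1/k)t_r$. Applying Lemma 5 with threshold $(k+1)\delta$ and averaging over the shifts gives
$$W\ge(1-1/k)^2\,t_r\Phi(t_r).$$
Now use $t_{r+1}\le(1+1/k)t_r$ and the monotonicity of $\Phi$. With $c_k=(1+1/k)(1-1/k)^{-2}$, we obtain
$$\Phi(t)\le\frac{c_kW}t\qquad\text{for } t_1\le t\le t_1+\log K_0.\tag{A.3}$$

We have $t_1\ge1$ and $0\le t_1-t_0\le k^2+1$. Bounding $\Phi$ by $\varepsilon$ on $[t_0,t_1]$ and combining (A.1)–(A.3) yields
$$\mathrm{OPT}\le\big(c_k\log(1+\log K_0)+6k^2+19\big)W.$$
Choose $k$ with $c_k<1+\gamma$. The strict inequality leaves room for evaluating logarithms to finite precision. Finally, $h_{r+1}\ge(1+\frac1{2k})h_r$, so the list has $O(k^2\log\log K_0)$ members. ∎

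*Proof of Theorem 4(a).* Keep the notation above, and put $\eta'=\eta/2$ and $t_*=t_1+\eta'\log K_0$. Add to the list every ordinal combination with at most $2^{k^2+1}K_0^{\eta'}$ nonsingleton classes. There are $\exp(O(K_0^{\eta'}\log K_0))\le2^{O(K_0^\eta)}$ of them.

Call a class $A\ne A_0$ of $\pi$ *large* if $p(A)>e^{-t_*}$. There are at most $\varepsilon e^{t_*}\le2^{k^2+1}K_0^{\eta'}$ large classes. Hence the list contains the combination that keeps them and splits all other classes into singletons. Lemma 5, applied at each $x$ with $\delta=p(A_\pi(x))$, shows that the large classes contribute at most $W$ to $V(\pi)$.

By (A.2) and (A.3), the remaining classes other than $A_0$ contribute
$$t_*\Phi(t_*)+\int_{t_*}^\infty\Phi\ \le\ c_kW\Big(1+\log\frac{t_1+\log K_0}{t_*}\Big)+\varepsilon\ \le\ c_kW\Big(1+\log\frac2\eta\Big)+\varepsilon.$$
Thus $\mathrm{OPT}\le\big(13+c_k(1+\log(2/\eta))\big)W$. The claim follows from $c_k<1+\gamma<2$. ∎

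## Appendix B. Construction for ordinal labels

A *Label Cover* instance consists of a bipartite graph $(U,Z,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a map $\sigma_e:\Sigma\to\Gamma$ for each edge $e$. An assignment gives values $a_u\in\Sigma$ to $u\in U$ and $b_z\in\Gamma$ to $z\in Z$. It satisfies $e=(u,z)$ if $\sigma_e(a_u)=b_z$.

We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the bounded-degree starting point).

**Fact 6.** *Given a 3-CNF formula with $N\ge2$ clauses and an integer $T\ge2$, one can construct a Label Cover instance in time $N^{O(\log T)}$ with the following properties. Its maximum degree $d$ and its alphabet sizes are $T^{O(1)}$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise, no assignment satisfies more than a $1/T^2$ fraction of the edges.*

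### B.1 A selection game

Fix such an instance and rational parameters $1<\beta<\lambda$ and $0<\rho<1$ with $T(1-\rho)^T\le1$.

**Definition 7 (items and tests).** An *item* is a triple $\iota=(u,a,i)\in U\times\Sigma\times[T]$, and $i$ is its *layer*. It *shows* $b$ at $z$ if some edge $e=(u,z)$ has $\sigma_e(a)=b$.

A *test* is a triple $c=(e,S,j)$ with $e=(u,z)\in E$, $S\subseteq\Gamma$ and $j\in[T]$. Its *own items* are $(u,a,j)$ for $a\in\Sigma$. Its *rivals* are all items in layers $i<j$ that show a value of $S$ at $z$. Set $w(c,\iota)=\beta^{j-i}$ if $\iota$ is an own item or a rival and lies in layer $i$. Set $w(c,\iota)=0$ otherwise.

Let $\mu$ be the following distribution on pairs $(e,S)$. The edge $e$ is uniform, and $S$ contains each value of $\Gamma$ independently with probability $\rho$.

**Definition 8 (selection and payoff).** Give each item a number $\theta_\iota\in[0,1]$. A *selection* chooses, for each test $c$, either nothing or an item $\iota(c)$ at which $w(c,\iota)\theta_\iota$ is positive and maximal. Writing $i(c)$ for the layer of $\iota(c)$, its *payoff* is
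$$F=\mathbb E_{(e,S)\sim\mu}\sum_{j=1}^T\theta_{\iota(c)}\,(\beta/\lambda)^{j-i(c)},\qquad c=(e,S,j).$$
A test with nothing selected adds zero.

Later, $\theta_\iota$ will be the fraction of a block of labels that a combination keeps together. The next lemma bounds the payoff independently of the number of layers.

**Lemma 9.** *If the formula is unsatisfiable, every selection satisfies*
$$F\le\frac{\kappa}{1-\beta/\lambda}+2.$$
*Here $\kappa=\beta/(\beta-1)$ in general, and $\kappa=1$ if all $\theta_\iota\in\{0,1\}$.*

*Proof.* Define the *strength* of an item in layer $i$ as $\theta_\iota\beta^{-i}$. A selected item has the greatest strength among the own items and rivals of its test. We use one observation twice.

> (∗) If a sequence of items has strictly increasing layers and nondecreasing strengths, then its $\theta$-values sum to at most $\kappa$.

Indeed, each $\theta$-value is at least $\beta$ times the preceding one, and the last is at most 1. In the 0/1 case, at most one is nonzero.

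*Payoff from rivals.* Fix $(e,S)$. The rivals in layer $i$ are the same for all $j>i$. Hence all selected rivals from layer $i$ have the same $\theta$-value, say $\theta^{(i)}$.

Suppose that rivals are selected from layers $i<i'$. When the one from layer $i'$ was selected, the one from layer $i$ was also a rival, so its strength is no greater. By (∗), $\sum_i\theta^{(i)}\le\kappa$. The rivals therefore pay at most
$$\kappa\sum_{m\ge1}(\beta/\lambda)^m.\tag{B.1}$$

*Payoff from own items.* For each $u$ and $j$, fix a strongest item of the form $(u,a_{u,j},j)$, and call its strength $h_{u,j}$.

Let $H_{z,j}(b)$ be the greatest strength of an item in layers $1,\dots,j$ that shows $b$ at $z$, or zero if there is none. Let $\tau_{z,j}$ be the $T$-th largest of the numbers $H_{z,j}(b)$, $b\in\Gamma$, or zero if $|\Gamma|<T$. Then
$$0=\tau_{z,0}\le\tau_{z,1}\le\dots\le\tau_{z,T}.$$
Each pair $(e,j)$ with $e=(u,z)$ falls into one of three cases. The case does not depend on $S$.

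1. **$h_{u,j}<\tau_{z,j-1}$.** At least $T$ values are shown at $z$ by items in earlier layers that are stronger than every own item. An own item can be selected only if $S$ misses all these values. Such pairs pay at most $T(1-\rho)^T\le1$ in total.

2. **$h_{u,j}>\tau_{z,j}$.** Then $\sigma_e(a_{u,j})$ belongs to the list $\{b:H_{z,j}(b)>\tau_{z,j}\}$, which has fewer than $T$ members. We apply the usual list-decoding argument. Fix $j$, assign $a_{u,j}$ to each $u$, and assign to each $z$ a uniform member of its list (any value if the list is empty). Each edge in this case is satisfied with probability at least $1/T$. By Fact 6, these edges form at most a $1/T$ fraction of $E$. Summing over $j$, such pairs pay at most 1.

3. **$\tau_{z,j-1}\le h_{u,j}\le\tau_{z,j}$.** Fix $e$. If $j<j'$ both fall into this case, then $h_{u,j}\le\tau_{z,j}\le\tau_{z,j'-1}\le h_{u,j'}$. By (∗), such pairs pay at most $\kappa$.

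Own items thus pay at most $\kappa+2$. Adding (B.1) proves the lemma. ∎

### B.2 From the game to a joint distribution

We build two versions of a table. Fix an integer $k\ge2$, and let $T$ be sufficiently large in terms of $k$.

| Version | $\lambda$ | $\beta$ | $\rho$ |
|---|---|---|---|
| I (sharp constant) | $1+1/k$ | $1+1/(5T)$ | $1/k$ |
| II (equal proportions) | $4$ | $2$ | $1/2$ |

Let $n=|U||\Sigma|T$ be the number of items, and set
$$L=6d|\Sigma|T^2\lceil\log_2(n+1)\rceil,\qquad\ell_i=\lceil\lambda^iL\rceil.$$

*Labels.* Each item $\iota$ owns a *segment* of consecutive labels. If $\iota$ lies in layer $i$, its segment is divided into $2^{\ell_i}$ consecutive *blocks*, indexed by binary strings of length $\ell_i$. For $\xi\in\{0,1\}^{\ell_T}$, let $B(\iota,\xi)$ be the block indexed by the first $\ell_i$ bits of $\xi$.

In version I, each block has two labels, and one *background label* follows all the segments. Version II has no background label, and its block sizes are given below.

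*Probabilities.* The feature values are the pairs $x=(c,\xi)$, where $c=(e,S,j)$ is a test and $\xi\in\{0,1\}^{\ell_T}$. Put
$$\nu(x)=\mu(e,S)\,\lambda^{-j}\,2^{-\ell_T}/D.$$
In row $x$ of the table, for each item $\iota$, spread mass $\nu(x)w(c,\iota)$ evenly over $B(\iota,\xi)$. In version I, also give mass $\frac34\nu(x)$ to the background label. All other entries are zero.

The constant $D$ makes the total mass 1. Each test has at most $d|\Sigma|T$ own items and rivals, and $\lambda^{-j}w(c,\iota)\le1$. Hence $D\le2d|\Sigma|T^2$, and
$$\Lambda:=\frac{L\log2}D\ge3\log(n+1).\tag{B.2}$$

Let $q_\iota>0$ be the proportion of the segment of $\iota$. Each of its blocks has proportion $q_\iota2^{-\ell_i}$. Neither $D$ nor $q_\iota$ depends on the block sizes.

In version II, set
$$K_0=D|E|\,2^{|\Gamma|}\,4^T\,2^{\ell_T+T},$$
and give each block of $\iota$ exactly $K_0q_\iota2^{-\ell_i}$ labels. This number is a positive integer multiple of $2^T$, because
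$$D|E|2^{|\Gamma|}4^Tq_\iota=\sum_c4^{T-j}w(c,\iota)$$
is a positive integer. Every label then has proportion $1/K_0$.

In version I we have $w\le\beta^T<5/4$, and in version II we have $w\le2^{T-1}$. So in both versions,
$$\text{a single label of a block has score at most }\tfrac58\nu(x).\tag{B.3}$$

By Fact 6, $L\le T^{O(1)}\log N$. Hence, for a constant $C=C(k)$, the construction time and the table size, and in particular $K_0$, are at most
$$\exp\big(\lambda^TT^C\log N\big).\tag{B.4}$$

**Proposition 10 (satisfiable formulas).** *If the formula is satisfiable, then $\mathrm{OPT}\ge(1-\rho)T\Lambda$.*

*Proof.* Let $(a_u),(b_z)$ satisfy every edge. Make each block of each item $(u,a_u,i)$, $i\in[T]$, a class. Leave all other labels as singletons.

Consider $x=((e,S,j),\xi)$ with $e=(u,z)$ and $b_z\notin S$. The chosen items show only $b_z$ at $z$, so none of them is a rival. The block $B((u,a_u,j),\xi)$ has score $\nu(x)$. By (B.3), every other class has score at most $\frac34\nu(x)$. This block is therefore predicted, and its proportion is at most $2^{-\ell_j}$.

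Since $b_z\notin S$ has probability $1-\rho$,
$$V\ge(1-\rho)\sum_{j=1}^T\frac{\lambda^{-j}\ell_j\log2}D\ge(1-\rho)T\Lambda.\qquad∎$$

**Proposition 11 (unsatisfiable formulas).** *If the formula is unsatisfiable, then $\mathrm{OPT}\le(k+5)\Lambda$ in version I and $\mathrm{OPT}\le7\Lambda$ in version II.*

*Proof.* Let $\pi$ be any ordinal combination. Call a class *inner* if it lies inside one segment. Every other class contains the background label or crosses one of the $n-1$ boundaries between segments. There are at most $n$ such classes, and by (2) they contribute at most $\log(n+1)$.

Fix $\xi$. Let $\theta_\iota$ be the largest fraction of $B(\iota,\xi)$ covered by one inner class, or zero if no inner class meets it. In version I, replace the value $1/2$ by 0, so that all $\theta_\iota\in\{0,1\}$.

Suppose that an inner class $A$ in the segment of $\iota$ is predicted at $x=(c,\xi)$. Its score is positive, and it equals $\nu(x)w(c,\iota)$ times the fraction of $B(\iota,\xi)$ that $A$ covers. In version I, the class of the background label scores at least $\frac34\nu(x)$, so (B.3) forces $A$ to cover the whole block.

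In both versions, maximality of the score implies that the covered fraction equals $\theta_\iota$ and that $\iota$ maximizes $w(c,\iota)\theta_\iota$. The predictions of inner classes thus define a selection for each $\xi$. Denote its payoff by $F(\xi)$.

For such an $A$, with $\iota$ in layer $i$, we have $p(A)\ge\theta_\iota q_\iota2^{-\ell_i}$. Hence
$$\log\frac1{p(A)}\le\lambda^iL\log2+\log2+\log\frac1{\theta_\iota}+\log\frac1{q_\iota}.$$
Multiply by
$$P(x,A)=\theta_\iota P(x,B(\iota,\xi))=\nu(x)\beta^{j-i}\theta_\iota,$$
and sum over all $x$ at which an inner class is predicted. The four terms on the right give the following.

- The first gives exactly $\Lambda\,\mathbb E_\xi F(\xi)$, with $\xi$ uniform.
- The second gives at most $\log2$.
- The third gives at most $0.4$, because $\theta\log(1/\theta)\le0.4$.
- The fourth gives at most $\sum_\iota q_\iota\log(1/q_\iota)\le\log(n+1)$.

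Since $\log2+0.4\le\log3\le\log(n+1)$, Lemma 9 and (B.2) yield
$$V(\pi)\le\Lambda\,\mathbb E_\xi F(\xi)+3\log(n+1)\le\Big(\frac\kappa{1-\beta/\lambda}+3\Big)\Lambda.$$
In version I, $\kappa=1$ and $(1-\beta/\lambda)^{-1}\to k+1$ as $T\to\infty$. The bracket is therefore at most $k+5$ for large $T$. In version II, $\kappa=2$ and the bracket equals 7. ∎

### B.3 Choice of the number of layers

By Propositions 10 and 11, the optima in the satisfiable and unsatisfiable cases are separated by a factor of at least
$$g_{\rm I}=\frac{k-1}{k+5}\,T\log\lambda\quad\text{in version I},\qquad g_{\rm II}=\frac T{14}\quad\text{in version II}.$$
For $g_{\rm I}$ we used $\log\lambda\le1/k$. A search whose ratio is below this gap by a fixed factor decides satisfiability: we evaluate $V$ on its output and compare with the two bounds.

*Proof of Theorem 2.* For constant $T$, the bound (B.4) is polynomial in $N$, and $g_{\rm II}$ can be any large constant. This proves the last claim of (b).

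For the other claims, take $T=\lceil k\log\log N/\log\lambda\rceil$. Then (B.4) is quasi-polynomial in $N$, and $K_0\ge2^{\ell_T}\to\infty$. Moreover,
$$\log\log K_0\le T\log\lambda+C\log T+\log\log N\le\big(1+1/k+o(1)\big)T\log\lambda.$$
Consequently,
$$\frac{g_{\rm I}}{\log\log K_0}\ge\frac{k-1}{k+5}\cdot\frac k{k+1}-o(1),\qquad\frac{g_{\rm II}}{\log\log K_0}\ge\frac1{14\log4}\cdot\frac k{k+1}-o(1).$$
For large fixed $k$, the first constant exceeds $1-\gamma$. The second exceeds $1/20$, because $14\log4<20$. A polynomial-time search with either stated ratio would therefore put NP in QP. ∎

*Proof of Theorem 4(b).* Use version I with $(k-1)/(k+5)>1-\gamma$. Let $T$ be the largest integer with $\eta\lambda^TT^C\le1/2$. As $\eta\to0$, we have $T\log\lambda=(1-o(1))\log(1/\eta)$. Hence $g_{\rm I}>(1-\gamma)\log(1/\eta)$ for all small $\eta$.

For fixed $\eta$, (B.4) shows that the table has size polynomial in $N$ and that $K_0^\eta\le\sqrt N$. The assumed search would decide satisfiability in time $2^{O(\sqrt N)}$, contradicting ETH. ∎

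## Appendix C. Construction for nominal labels

Write $\alpha(G)$ for the independence number of a graph $G$. We use the following consequence of the 2-to-2 games theorem (Khot et al., 2017, 2023; Dinur et al., 2018).

**Fact 12.** *For every fixed $s\in(0,1/4)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n/4$ from those with $\alpha(G)\le sn$.*

We start from the classical encoding of independent sets as disjoint sets (Karp, 1972) and replace each vertex by many copies. A single conflict then forces all the useful copies of a vertex into one class, which destroys their resolution.

**Proposition 13.** *Given an $n$-vertex graph $G$ and an integer $M\ge2$, one can construct, in time polynomial in $n$ and $M$, a table with $M\le K_0\le3n^2M^2$ nominal labels such that*
$$\frac{\alpha(G)}{2n}\log M\ \le\ \mathrm{OPT}\ \le\ \frac{\alpha(G)}n\log M+2\log(2n+1).$$

*Proof.* The feature values are the pairs $x=(v,i)$, where $v$ is a vertex and $i\in[M]$. Each has probability $1/(nM)$. There are three kinds of labels:

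- a background label $b_v$ for each vertex $v$;
- a private label attached to each feature value;
- for each edge $uv$ and each $i,j\in[M]$, a link label attached to both $(u,i)$ and $(v,j)$.

Let $S_x$ be the set of private and link labels attached to $x=(v,i)$. Conditionally on $x$, give each label in $S_x$ probability $2/(4|S_x|-1)$, and give $b_v$ probability $(2|S_x|-1)/(4|S_x|-1)$.

The set $S_x$ then has conditional probability in $(1/2,2/3]$. A class without $b_v$ can be predicted at $x$ only if it contains all of $S_x$.

*Lower bound.* Let $I$ be a maximum independent set. The sets $S_{(v,i)}$ with $v\in I$ and $i\in[M]$ are disjoint. Make them classes, and leave all other labels as singletons. Each such $S_x$ is predicted at $x$, with score above $1/(2nM)$.

If $u$ is a neighbor of $v$, then $|S_{(u,j)}|\ge M+1$. So the link that $(u,j)$ shares with $x$ has conditional probability at most $1/(2M)$ given $(u,j)$. It follows that
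$$p(S_x)\le\frac1{nM}\Big(\frac23+\frac{n-1}2\Big)\le\frac1M.$$
Summing over the $|I|M$ classes gives the lower bound.

*Upper bound.* Fix any combination $\pi$. Call $x$ *won* if $A_\pi(x)$ contains no background label. In that case $S_x\subseteq A_\pi(x)$. Call a vertex *active* if one of its copies is won.

Suppose that $v$ has an active neighbor $u$, and fix a won copy $(u,j)$. Every won copy of $v$ shares a link with $(u,j)$, so all of them have the same predicted class. Active vertices with an active neighbor therefore account for at most $n$ classes. At most $n$ further classes contain background labels. By (2), all these classes together contribute at most $\log(2n+1)$.

The remaining terms of (1) come from won copies of active vertices with no active neighbor. These vertices form an independent set, so their copies have total probability at most $\alpha(G)/n$. At each such copy, $p(A_\pi(x))\ge P(x,S_x)\ge1/(2nM)$. Hence
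$$V(\pi)\le\log(2n+1)+\frac{\alpha(G)}n\log(2nM),$$
which implies the upper bound. ∎

*Proof of Theorem 3.* Fix $k\ge2$, and take $G$ from Fact 12 with $s=4^{-k}$. Its $t$-th lexicographic power has $n^t$ vertices and independence number $\alpha(G)^t$. Apply Proposition 13 to this power, with
$$\log_2M=4^{kt}\lceil\log_2(2n^t+1)\rceil.$$

If $\alpha(G)\ge n/4$, then $\mathrm{OPT}\ge\frac12\,4^{-t}\log M$. If $\alpha(G)\le4^{-k}n$, then $\mathrm{OPT}\le3\cdot4^{-kt}\log M$. The gap is at least $4^{(k-1)t}/6$. Both $\log K_0$ and the logarithm of the construction time are $O(4^{kt}t\log n)$.

With $t=1$, the construction is polynomial, and the gap is an arbitrarily large constant as $k$ grows. This proves the second claim.

With $t=\lceil\log_4\log n\rceil$, the construction is quasi-polynomial and $\log K_0=O(t\,4^{(k+1)t})$. The gap is then at least
$$(\log K_0)^{\frac{k-1}{k+1}-o(1)}.$$
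Choosing $k$ with $2/(k+1)<\gamma$ proves the first claim. ∎
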